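# The Length of Descent Sequences for Convex Functions in Riemannian Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function with a minimum point on a complete Riemannian manifold of dimension $n\ge2$. We study sequences that satisfy the strong descent condition with a fixed constant $\beta>0$. They include the iterates of fixed-step and Armijo geodesic methods whose directions make a uniformly acute angle with $-\operatorname{grad}f$. If the sectional curvature is nonnegative, the length of such a sequence is at most $\Lambda(n,\beta)$ times its initial distance to the set of minimum points. The length is still finite if the curvature is at least $-1/((n-1)r^2\log r)$ at large distance $r$ from a fixed point. This fails, even for arbitrarily small relative errors in the gradient, when $1/(n-1)$ is replaced by any number greater than $1$. The constant is therefore optimal for surfaces.

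**Mathematics Subject Classification:** 90C25, 90C30, 53C21

**Key words:** descent methods, nonnegative curvature, convexity, finite length, inexact gradient.

## 1 Introduction

Luenberger's geodesic method [2] minimizes a function on a manifold by following geodesics in the direction of steepest descent. Da Cruz Neto, de Lima and Oliveira [1, Theorem 5.3] proved that its fixed-step and Armijo versions converge when $f$ is convex and has a minimum point, and the complete manifold $\mathbf M$ has nonnegative curvature. By the law of cosines, one step increases the squared distance to a minimum point by at most the square of the step length, and these squares are summable.

This argument does not bound the distance travelled by the iterates. It also needs the exact gradient, since a tilted direction produces an error of first order in the step length. We remove both restrictions. Our only assumption on the algorithm is the *strong descent condition* of Absil, Mahony and Andrews [6],

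$$f(x_{k+1})\le f(x_k)-\beta\,|\operatorname{grad}f(x_k)|\,d(x_k,x_{k+1}),\tag{1}$$

where $\beta\in(0,1]$ is fixed and the sequence stops at critical points. For a convex $f$ with a minimum point $y$, we prove the following.

- If $\mathbf M$ has nonnegative curvature, then $\sum_k d(x_k,x_{k+1})\le\Lambda(n,\beta)\,d(x_0,y)$ (Theorem 6.2). The constant is the same for all such manifolds of dimension $n$ and all $f$.
- The length is finite if $\sec\ge-1/((n-1)r^2\log r)$ outside a compact set, where $r$ is the distance to a fixed point (Theorem 6.3). On these manifolds the theorem of [1] extends to directions with a persistent relative error of any fixed size less than one (Corollary 6.1).
- For each $a>1$ there is a manifold with $\sec\ge-a/(r^2\log r)$ outside a compact set on which arbitrarily small relative errors can send the iterates to infinity. The same happens in the hyperbolic plane (Theorem 6.4).

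For the *exact* gradient, convergence has been extended to curvature bounded below by Ferreira, Louzeiro and Prudente [3], and to arbitrary curvature, given an accumulation point, in [4]. Explicit bounds on the distance of the iterates to a minimum point appear in [5]. These results give no length estimate for general convex functions. Theorem 6.4 shows that a constant negative lower curvature bound no longer suffices when the direction is inexact.

Finite length of bounded descent sequences is known under the Kurdyka–Łojasiewicz inequality [6], [7], which convex functions may fail to satisfy [8]. It is also known for bounded self-contracted curves in Euclidean spaces [11], Riemannian manifolds [12] and Alexandrov spaces [14]. Euclidean gradient descent with short steps is self-contracted [9], [10]. The closest geometric precedent is the work of Zolotov [13] and of Lebedeva, Ohta and Zolotov [14]. Sequences satisfying (1), however, need not be self-contracted.

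The proof borrows several ideas. Extracting a finite configuration from a long curve comes from [13], and counting separated directions of geodesics comes from [14]. Stepanov and Teplitskaya [15] bound length by induction on the dimension. Our splitting lemma is modelled on the strainers of [16], and the estimate that produces nearly cancelling directions is the one behind the perceptron theorem [21].

Sections 2 and 3 collect facts on comparison geometry and convexity, and Section 4 describes the algorithms. Section 5 proves an abstract length estimate, from which Section 6 derives the convergence theorems. That section ends with the divergent example.

## 2 Preliminaries on Riemannian geometry

Throughout, $\mathbf M$ is complete, connected and of dimension $n\ge2$. We write $B(c,R)$ for closed balls and $H^u$ for the Hessian of $u$. For each ordered pair $x,y$ we fix a minimal geodesic $[0,1]\to\mathbf M$ from $x$ to $y$ and denote its initial velocity by $v_xy$.

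We use the Hessian comparison theorem in the following form (see [18], and [19] for barriers at cut points).

**Theorem 2.1.** *Let $r=d(y,\cdot)$, let $\lambda\ge0$ be continuous, and let $w''=\lambda w$, $w(0)=0$, $w'(0)=1$. If $\sec\ge-\lambda(r)$ along a minimal geodesic from $y$ to $x\ne y$, then $H^{r^2/2}\le rw'(r)/w(r)$ at $x$, in the barrier sense.*

Since $(sw'-w)'=s\lambda w$ and $w(s)/s$ is nondecreasing, it follows that

$$H^{r^2/2}\le1+\frac1r\int_0^r s^2\lambda(s)\,ds.\tag{2}$$

**Lemma 2.1** (Law of cosines). *If $\kappa\ge0$ and $\sec\ge-\kappa$ on $B(c,3R)$, then for $x,y,z\in B(c,R)$,*

$$d^2(y,z)\le d^2(x,z)-2\langle v_xy,v_xz\rangle+(1+3\kappa R^2)\,d^2(x,y).$$

**Proof.** The geodesic $\sigma(t)=\exp_x(t\,v_xy)$, $t\in[0,1]$, lies in $B(c,2R)$. Minimal geodesics from $z$ to its points have length at most $3R$ and lie in $B(c,3R)$. By (2), the function $d^2(z,\sigma(t))-(1+3\kappa R^2)d^2(x,y)t^2$ is concave. By the first variation formula, its right derivative at $0$ is at most $-2\langle v_xy,v_xz\rangle$. ■

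For $a>0$, we say that $\mathbf M$ satisfies $(C_a)$ if, for some point $o$,

$$\sec\ge-\frac{a}{d^2(o,\cdot)\log d(o,\cdot)}\quad\text{outside a compact set.}$$

The next estimate is of the kind obtained by Abresch [22] for asymptotically nonnegative curvature.

**Lemma 2.2.** *Assume $(C_a)$ and let $y\in\mathbf M$. There are $C,t_0$ such that any two unit speed geodesics from $y$ that are minimal on $[0,T]$, $T\ge t_0$, satisfy*

$$d(\gamma_1(T),\gamma_2(T))\le C\,T(\log T)^a\,|\gamma_1'(0)-\gamma_2'(0)|.$$

**Proof.** With $r=d(y,\cdot)$ we have $\sec\ge-\lambda(r)$ for a continuous $\lambda\ge0$ with $\lambda(s)=a/(s^2\log s)+O(s^{-3})$ at infinity. By (2), there are $t_0\ge3$ and $C_0\ge0$ such that, for $t\ge t_0$,

$$H^{r^2/2}\le\zeta(t):=1+\frac a{\log t}+\frac{C_0}{\log^2t}\qquad\text{on }\{t/2\le r\le3t/2\}.$$

Put $\ell(t)=d(\gamma_1(t),\gamma_2(t))$ and assume $\alpha=|\gamma_1'(0)-\gamma_2'(0)|>0$. Then $\ell$ is Lipschitz and positive on $(0,T)$.

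If $t_0\le t<T$ and $\ell(t)\le t$, a unit speed minimal geodesic $\sigma$ from $\gamma_1(t)$ to $\gamma_2(t)$ stays in the above annulus. The gradient of $r^2/2$ at $\gamma_i(t)$ is $t\gamma_i'(t)$. For almost every such $t$, the first variation formula therefore gives

$$t\ell'\le\langle t\gamma_2',\sigma'(\ell)\rangle-\langle t\gamma_1',\sigma'(0)\rangle\le\zeta(t)\,\ell.$$

Since $\exp_y$ is Lipschitz on bounded sets, $\ell(t_0)\le C_1\alpha$. Integration yields $\ell(t)\le C_2\,t(\log t)^a\alpha$ for as long as $\ell(t)\le t$. If $C_2(\log T)^a\alpha<1$, this persists up to $T$ by continuity. Otherwise we use $\ell(T)\le2T$. ■

## 3 Convexity in Riemannian manifolds

A function $f:\mathbf M\to\mathbb R$ is *convex* if it is convex along every geodesic. It is then continuous [20]. A vector $g\in T_x\mathbf M$ is a *subgradient* at $x$ if $f(\exp_xv)\ge f(x)+\langle g,v\rangle$ for all $v$. The gradient of a differentiable convex function is a subgradient, so its critical points are minimum points.

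**Definition 3.1.** Let $f$ be convex and $\beta\in(0,1]$. We call $\{x_k\}_{k\ge0}$ a *$\beta$-descent sequence* if, for each $k$, either $x_{k+1}=x_k$ or

$$f(x_{k+1})\le f(x_k)-\beta\,|g_k|\,d(x_k,x_{k+1})$$

for some subgradient $g_k\ne0$ at $x_k$. We write $K_k=\{f\le f(x_k)\}$.

The sets $K_k$ decrease, and each contains every geodesic segment joining two of its points.

**Lemma 3.1.** *For a $\beta$-descent sequence there are $\nu_k\in T_{x_k}\mathbf M$ with $|\nu_k|\le1$ and*

$$\langle\nu_k,v_{x_k}z\rangle\ge\beta\,d(x_k,x_{k+1})\qquad(z\in K_{k+1}).$$

*Consequently,*

$$\beta\,d(x_k,x_{k+1})\le d(x_k,K_{k+1}),\qquad d(x_{k+1},z)\le\tfrac2\beta\,d(x_k,z)\quad(z\in K_{k+1}).\tag{3}$$

**Proof.** Take $\nu_k=0$ if $x_{k+1}=x_k$. Otherwise take $\nu_k=-g_k/|g_k|$ and use $\langle g_k,v_{x_k}z\rangle\le f(z)-f(x_k)\le f(x_{k+1})-f(x_k)$. ■

## 4 Geodesic descent algorithms

Let $f$ be convex and of class $C^1$. Fix $\alpha\in(0,1]$, $\delta_1>0$ and $\delta_2\in(0,1)$, and put $g_k=\operatorname{grad}f(x_k)$. If $g_k=0$, the sequence remains at $x_k$. Otherwise choose any $p_k\in T_{x_k}\mathbf M$ with

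$$\langle g_k,p_k\rangle\le-\alpha|g_k||p_k|,\qquad|p_k|\ge\alpha|g_k|,\tag{4}$$

and set $x_{k+1}=\exp_{x_k}(t_kp_k)$. For instance, $|p_k+g_k|\le\eta|g_k|$ with $\eta<1$ implies (4) with $\alpha=1-\eta$. The step is determined by one of two rules.

**ALGORITHM A′ (fixed step).** Assume that $\operatorname{grad}f$ is $\Gamma$-Lipschitz with respect to parallel transport along geodesics. Choose $p_k$ and $t_k$ so that

$$\delta_1\le t_k\le\frac{2\alpha(1-\delta_2)|g_k|}{\Gamma|p_k|}.$$

**ALGORITHM B′ (Armijo search).** Start from any trial step $\bar t_k\ge\delta_1$, and halve it until

$$f(\exp_{x_k}(t_kp_k))\le f(x_k)+\delta_2t_k\langle g_k,p_k\rangle.$$

Algorithm B′ needs no Lipschitz condition and no upper bound on the trial steps. With $\beta=\alpha\delta_2$, both rules give

$$f(x_{k+1})\le f(x_k)-\beta\,|g_k|\,t_k|p_k|.\tag{5}$$

For A′ this follows from $f(\exp_xv)\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\Gamma|v|^2/2$. Since $d(x_k,x_{k+1})\le t_k|p_k|$, both generate $\beta$-descent sequences.

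Algorithm A of [1] is A′ with $p_k=-g_k$ and $\alpha=1$. The test in Algorithm B of [1] has $t_k^2$ in place of $t_k$. The convergence proof there uses a positive lower bound on the steps, which is automatic for a Lipschitz gradient. Given that bound, the test implies (5) for some $\beta>0$, and our results on A′ apply to it as well.

## 5 A length estimate for chains

We argue by induction on the dimension, removing one direction at a time. What remains is no longer a manifold, so we first isolate the properties that survive. In the application, $D=d$ and $q=d^2$. After some directions have been removed, $q$ plays the role of the squared distance transversal to them.

**Definition 5.1.** Let $n\ge0$ and $\beta,\delta\in(0,1]$. An *$(n,\beta,\delta)$-chain* in a metric space $(X,D)$ consists of

- a symmetric function $q:X\times X\to\mathbb R$;
- for each $x\in X$, a Euclidean space $E_x$ of dimension at most $n$ and vectors $v_xy\in E_x$, $y\in X$;
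- sets $X\supset K_0\supset\dots\supset K_N$, points $x_k\in K_k$, and vectors $\nu_k\in E_{x_k}$ with $|\nu_k|\le1$ for $k<N$.

These must satisfy, for all $x,y,z\in X$:

(a) $|v_xy|\le D(x,y)$ and $\big|q(x,y)-|v_xy|^2\big|\le\delta D(x,y)^2$.

(b) $q(y,z)\le q(x,y)+q(x,z)-2\langle v_xy,v_xz\rangle+\delta D(x,y)\big(D(x,y)+D(x,z)\big)$.

(c) $\langle\nu_k,v_{x_k}z\rangle\ge\beta D(x_k,x_{k+1})-\delta D(x_k,z)$ whenever $z\in K_{k+1}$.

(d) For $i<j$ and $t\in[0,1]$ there is a *chord point* $w\in K_i$ with $v_{x_j}w=t\,v_{x_j}x_i$ and $D(x_j,w)\le D(x_j,x_i)/\beta$.

**Theorem 5.1.** *For all $n$ and $\beta$ there are $\delta=\delta(n,\beta)>0$ and $\Lambda=\Lambda(n,\beta)\ge1$ such that every $(n,\beta,\delta)$-chain satisfies*

$$\sum_{k<N}D(x_k,x_{k+1})\le\Lambda\min\Big\{D(x_0,x_N),\ \max_kD(x_k,K_N)\Big\}.$$

For $n=0$ and $\delta=\beta/2$, condition (c) forces all steps to vanish. For the rest of the section let $n\ge1$ and assume the theorem for $n-1$. Put

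$$\beta_1=\beta/9,\qquad\delta'=\delta(n-1,\beta_1),\qquad\Lambda'=\Lambda(n-1,\beta_1).$$

Consider an $(n,\beta,\delta)$-chain with $\delta\le\beta/2$, and write $\theta=\delta^{1/4}$. We shall choose constants $m,\varepsilon,\mu,A$ in this order, and $\delta$ last.

### A change of metric

**Lemma 5.1.** *There is a metric $\rho$ on $X$ with $\rho\le6D$ and*

$$\max\{|v_xy|,\ \theta D(x,y)\}\le\rho(x,y)\le3|v_xy|+6\theta D(x,y).\tag{6}$$

*The given data form an $(n,\beta_1,\theta)$-chain in $(X,\rho)$, and $D(x_k,x_{k+1})\le\frac2\beta\rho(x_k,x_{k+1})$.*

**Proof.** Put $e=(q+2\theta^2D^2)^{1/2}$. By (a),

$$|v_xy|^2+\theta^2D(x,y)^2\le e(x,y)^2\le|v_xy|^2+3\theta^2D(x,y)^2.$$

Condition (b), the triangle inequality for $D$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}e(y,z)^2&\le e(x,z)^2+2e(x,y)^2+2|v_xy||v_xz|+5\theta^2D(x,y)D(x,z)\\&\le e(x,z)^2+2e(x,y)^2+5e(x,y)e(x,z).\end{aligned}$$

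Thus $e(y,z)\le e(x,z)+3e(x,y)$. The metric $\rho(x,y)=\sup_z|e(x,z)-e(y,z)|$ therefore lies between $e$ and $3e$. This proves (6) and $\rho\le6D$.

Conditions (a)–(c) for $\rho$ follow from these bounds. For a chord point, (6) gives $\rho(x_j,w)\le(3+6/\beta)\rho(x_j,x_i)$, which proves (d). The last assertion follows from the original condition (c) with $z=x_{k+1}$. ■

From now on, distances and conditions (a)–(d) refer to $\rho$ unless $D$ is mentioned. By (a) and (b), $q(y,z)-q(x,z)\le3\rho(x,y)(\rho(x,y)+\rho(x,z))$. Exchanging $x$ and $y$, we get

$$|q(x,z)-q(y,z)|\le6\rho(x,y)\big(\rho(x,y)+\rho(x,z)\big).\tag{7}$$

Condition (c) gives

$$\rho(x_k,x_{k+1})\le\tfrac2{\beta_1}\,\rho(x_k,K_{k+1}).\tag{8}$$

A *subchain* $I=[a,b]$ consists of $x_a,\dots,x_b$. We denote its length by $L(I)$ and its diameter by $|I|$. Given $A\ge1$, call $I$ *tame* if $L(J)\le(A+1)|J|$ for all subchains $J\subset I$. Set

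$$\omega=78\,\theta(A+1)/\beta^2\ \ge\theta.$$

If $x,y,z$ are points or chord points of a tame subchain $I$, then

$$\rho(y,z)\le3|v_xy-v_xz|+\omega|I|.\tag{9}$$

Indeed, their mutual $D$-distances are at most $\Delta=6L(I)/\beta^2$. The original conditions (a) and (b) give $|v_yz|^2\le|v_xy-v_xz|^2+5\delta\Delta^2$. Hence $\rho(y,z)\le3|v_xy-v_xz|+13\theta\Delta$ by (6).

In the lemmas below, $A$ enters only through $\omega$. The phrase "$\omega$ is small" means small in terms of $n$ and $\beta$.

### Removing a direction

Let $m\ge9$. Given pairs $(c_i,z_i)$ of points of $X$, $1\le i\le p\le m$, with $r_i=\rho(c_i,z_i)>0$, put

$$\Phi_0=0,\qquad\Phi_i=\sum_{l\le i}\frac{q(\cdot,z_l)}{r_l}.$$

We call these pairs a *frame* if

(F1) $|v_{c_i}z_i|\ge r_i/4$;

(F2) $\rho(c_{i-1},c_i)\le r_{i-1}/m$ and $r_i\le r_{i-1}/m$ for $i\ge2$;

(F3) $\Phi_{i-1}(z_i)\ge\Phi_{i-1}(c_i)-r_i$.

The closed balls $Y_i$ with centre $c_i$ and radius $3r_i/m$ decrease with $i$. For $x,y\in Y_i$ we have $\rho(x,y)+\rho(x,z_i)\le2r_i$, so (7) gives

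$$|q(x,z_i)-q(y,z_i)|\le12\,r_i\,\rho(x,y).\tag{10}$$

In particular, $\Phi_i$ is $12m$-Lipschitz on $Y_i$.

**Lemma 5.2.** *There is $m=m(n,\beta)$ for which the following holds when $\theta\le1/m$. Take a frame of $m$ pairs and a subchain $J=[a,b]$ containing $c_m$, with $|J|\le\beta_1r_m/m$ and $z_1,\dots,z_m\in K_b$. Then*

$$L(J)\le\Lambda'\max_{a\le k\le b}\rho(x_k,K_b).$$

**Proof.** Here $m$ is large and the constants in $O(\cdot)$ depend only on $n$. Put $Y=Y_m$. For $x\in Y$ let $u_i(x)=v_xz_i/r_i$, so that $|u_i(x)|\le2$.

*Step 1: the vectors $u_i$ nearly cancel.* For $i<j$, apply (b) to the triple $x,z_j,z_i$. Both $q(x,z_j)$ and the error term are at most $8r_ir_j/m$. By (10), $q(x,z_i)\le q(c_j,z_i)+36r_ir_j/m$. Hence

$$\langle u_i(x),u_j(x)\rangle\le\gamma_{ij}:=\frac{q(c_j,z_i)-q(z_j,z_i)}{2r_ir_j}+\frac{26}m.$$

Set $\gamma_{ji}=\gamma_{ij}$ and $\gamma_{ii}=4$. By (F3), $\sum_{i<j}\gamma_{ij}\le\frac12+26$ for each $j$. Thus $U=\sum_iu_i$ satisfies

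$$|U(x)|^2\le\sum_{i,j}\gamma_{ij}\le57m\qquad(x\in Y).\tag{11}$$

Moreover, the nonnegative numbers $\gamma_{ij}-\langle u_i(x),u_j(x)\rangle$ have sum at most $57m$, and the $\gamma_{ij}$ do not depend on $x$. So for any index set $S$, the field $W=\sum_{i\in S}u_i$ satisfies

$$\big||W(x)|^2-|W(c_m)|^2\big|\le57m\qquad(x\in Y).\tag{12}$$

*Step 2: choice of a direction.* By (a), (10) and (F1), $|u_i(c_m)|^2\ge\frac1{16}-\frac{41}m\ge\frac1{25}$. In an orthonormal basis of $E_{c_m}$, each $u_i(c_m)$ therefore has a coordinate of modulus at least $1/(5\sqrt n)$. Choose a set $S$ of at least $m/(2n)$ indices that share this coordinate and its sign. Then

$$\sigma:=|W(c_m)|\ge m/(10n^{3/2}).$$

By (12), $|W(x)|=\sigma(1+O(1/m))$ on $Y$. Put $\xi_x=W(x)/|W(x)|$.

*Step 3: an almost affine function.* For $x,y\in Y$, let

$$e_i(x,y)=\frac{q(y,z_i)-q(x,z_i)}{2r_i}+\langle u_i(x),v_xy\rangle.$$

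By (a) and (b), each of the $2m$ numbers $e_i(x,y)$, $e_i(y,x)$ is at most $7\rho(x,y)/m$. By (11), their total is

$$\langle U(x),v_xy\rangle+\langle U(y),v_yx\rangle\ge-2\sqrt{57m}\,\rho(x,y).$$

Hence the sum of any subfamily is $O(\sqrt m)\rho(x,y)$ in modulus. The function $h=-\sigma^{-1}\sum_{i\in S}q(\cdot,z_i)/(2r_i)$ thus satisfies

$$h(y)-h(x)=\langle\xi_x,v_xy\rangle+O(m^{-1/2})\,\rho(x,y).\tag{13}$$

*Step 4: the quotient.* The points and chord points of $J$ lie within $2r_m/m$ of $c_m$, hence in $Y$. For $a\le k<b$, condition (c) gives $\langle\nu_k,u_i(x_k)\rangle\ge-2/m$ for every $i$. By (11), the sum of these $m$ numbers is at most $\sqrt{57m}$. Therefore

$$\langle\nu_k,\xi_{x_k}\rangle=O(m^{-1/2}).\tag{14}$$

On $(Y,\rho)$ define

$$E'_x=\xi_x^\perp,\qquad q'(x,y)=q(x,y)-(h(y)-h(x))^2,\qquad K'_k=K_k\cap Y.$$

Let $v'_xy$ and $\nu'_k$ be the orthogonal projections of $v_xy$ and $\nu_k$ to these spaces. Then (a) follows from (13), and (c) from (14), with error parameter $O(m^{-1/2})$. For (b), note that passing from $q$ to $q'$ changes $q(y,z)-q(x,y)-q(x,z)$ by

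$$2(h(y)-h(x))(h(z)-h(x))=2\langle\xi_x,v_xy\rangle\langle\xi_x,v_xz\rangle+O(m^{-1/2})\rho(x,y)\rho(x,z).$$

Condition (d) is preserved by linear projection.

For $m$ large, $J$ is thus an $(n-1,\beta_1,\delta')$-chain, and the induction hypothesis applies. Finally, $\rho(x_k,K_b')=\rho(x_k,K_b)$, because $x_b$ is closer to $x_k$ than any point outside $Y$. ■

We fix this $m$.

### A chain cannot turn back

**Lemma 5.3.** *There is $\varepsilon=\varepsilon(n,\beta)\in(0,1/m]$ such that, if $\omega\le\varepsilon$, every tame subchain $I=[a,b]$ has a point $x_k$ with $\rho(x_k,K_b)\ge\varepsilon|I|$.*

**Proof.** We may assume $|I|>0$ and rescale so that $|I|=1$. Suppose that $\rho(x_k,K_b)<\varepsilon$ throughout $I$. We derive a contradiction for small $\varepsilon$; the constants in $O(\cdot)$ now depend on $n$ and $\beta$.

By (8), all steps of $I$ are $O(\varepsilon)$. So for each point of $I$ and each $0<s\le1/2$, there is a point of $I$ at distance $s+O(\varepsilon)$ from it.

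Put $s_i=(4m)^{-i}$ and start from any point $c_0$ of $I$. Given $c_{i-1}$, take a point of $I$ at distance $s_i+O(\varepsilon)$ from it. Name these two points $c_i$ and $p_i$ in such a way that $\Phi_{i-1}(p_i)\ge\Phi_{i-1}(c_i)$. Choose $z_i\in K_b$ with $\rho(p_i,z_i)<\varepsilon$.

Then $r_i=s_i+O(\varepsilon)$, and (F2) holds for small $\varepsilon$. For $i\ge2$, both $p_i$ and $z_i$ lie in $Y_{i-1}$. Hence $\Phi_{i-1}(z_i)\ge\Phi_{i-1}(c_i)-12m\varepsilon$, which gives (F3). By (9), $|v_{c_i}p_i|\ge s_i/3-O(\varepsilon)$. By (a) and (7), $|v_{c_i}z_i|^2=|v_{c_i}p_i|^2+O(\varepsilon)$. This gives (F1), and we obtain a frame of $m$ pairs.

One of the two parts into which $c_m$ divides $I$ has diameter at least $1/2$. Moving along it from $c_m$, we find a subchain $J$ with $\beta_1r_m/(2m)\le|J|\le\beta_1r_m/m$. Lemma 5.2 yields $\beta_1r_m/(2m)\le\Lambda'\varepsilon$, which is false for small $\varepsilon$. ■

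**Lemma 5.4.** *There is $\mu=\mu(n,\beta)\ge1$ such that, if $\omega$ is small, every tame subchain $I=[a,b]$ satisfies*

$$|I|\le\mu\,\rho(x_a,x_b)\qquad\text{and}\qquad\rho(x_a,x_b)\le4|v_{x_a}x_b|.$$

**Proof.** Assume $|I|>0$. Put $y=x_b$, $h_k=\rho(x_k,y)$ and $H=\max_{a\le k\le b}h_k\ge|I|/2$. By (8), $h_{k+1}\le Qh_k$ with $Q=3/\beta_1$.

Let $\eta=\varepsilon/(7Q)$, and let the integer $P$ exceed the cardinality of every $\eta$-separated set of unit vectors in $\mathbb R^n$. Put $R_l=\eta^{P-l}H$ for $0\le l\le P$. We assume $\omega\le\varepsilon\eta^P/28$, so that $\omega|I|\le\varepsilon R_0/14$.

Suppose that $h_a<R_0$. Let $k_l$ be the first index in $I$ with $h_{k_l}\ge R_l$. Then $h_k\le QR_l$ for $a\le k\le k_l$. For $l\ge1$, the subchain $[k_{l-1},k_l]$ has diameter at least $R_l/2$. By Lemma 5.3, it contains a point $p_l$ with

$$\rho(p_l,K_{k_l})\ge\varepsilon R_l/2.$$

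Put $\xi_l=v_yp_l$. Since $y\in K_{k_l}$, (9) gives $\varepsilon R_l/7\le|\xi_l|\le QR_l$. In particular, $|\xi_l|\le|\xi_{l'}|$ for $l<l'$.

For such $l,l'$, condition (d) applied to $p_{l'}$ and $y$ provides a chord point $w\in K_{k_l}$ with $v_yw=|\xi_l|\,\xi_{l'}/|\xi_{l'}|$. By (9) again, $|\xi_l-v_yw|\ge\varepsilon R_l/7\ge\eta|\xi_l|$. So the $P$ unit vectors $\xi_l/|\xi_l|$ are $\eta$-separated, a contradiction.

Hence $h_a\ge R_0$, and the first inequality holds with $\mu=2\eta^{-P}$. The second follows from it and (9), since $\omega\mu\le1/4$. ■

### A long chain contains a frame

**Lemma 5.5.** *Let $\omega$ be small. For each $A'\ge1$ there is $F(A')\ge A'$, depending only on $A',n,\beta$, with the following property. Let $I$ be tame with $L(I)>F(A')|I|$, and let $\Phi$ be $12m$-Lipschitz on the points of $I$. Then there are a subchain $J\subset I$, with last point $c$, and a later point $z$ of $I$ such that*

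$$L(J)>A'|J|,\qquad0<|J|\le\frac{\beta_1}m\rho(c,z),\qquad\Phi(z)\ge\Phi(c)-\rho(c,z).$$

**Proof.** Put $\tau=\beta_1/(4\mu m(12m+1))$ and assume $\omega\le\tau/(4\mu)$.

First consider any subchain $B\subset I$ with $|B|>0$. Let $a_0$ be its first index. For as long as possible, let $a_{i+1}$ be the first index of $B$ for which $[a_i,a_{i+1}]$ has diameter greater than $\tau|B|$. By Lemma 5.4, the points $x_{a_i}$ are $\tau|B|/\mu$-separated. By (9), the vectors $v_{x_{a_0}}x_{a_i}$ are $\tau|B|/(4\mu)$-separated. Their norms are at most $|B|$, so their number is at most some $P=P(n,\beta)$.

Delete the steps ending at $a_1,a_2,\dots$ This leaves at most $P$ subchains, each of diameter at most $\tau|B|$, with total length at least $L(B)-P|B|$. Put $A_*=P(A'+1)$. It follows that if $L(B)>A_*|B|$, then $B$ contains a subchain $J$ with

$$0<|J|\le\tau|B|,\qquad L(J)>A'|J|.\tag{15}$$

Now cut $I$, from the left, into consecutive blocks $B_1,\dots,B_p$, each as short as possible subject to $L(B_i)>A_*|B_i|$. The remainder has length at most $A_*|I|$. Minimality gives $L(B_i)\le(A_*+1)|B_i|$. Choose $J_i\subset B_i$ as in (15), and let $y_i$ be its last point.

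Suppose that no triple $(J,c,z)=(J_i,y_i,y_{i+1})$ has the required properties. For each $i<p$, either $\rho(y_i,y_{i+1})<m\tau|B_i|/\beta_1$, or $\Phi(y_{i+1})<\Phi(y_i)-\rho(y_i,y_{i+1})$. In both cases,

$$\rho(y_i,y_{i+1})\le\Phi(y_i)-\Phi(y_{i+1})+\frac{|B_i|}{4\mu}.$$

For $1<i<p$, Lemma 5.4 gives $|B_i|\le\mu\,\rho(y_{i-1},y_{i+1})$. Therefore

$$\sum_i|B_i|\le2|I|+2\mu\sum_{i<p}\rho(y_i,y_{i+1})\le(2+24m\mu)|I|+\frac12\sum_i|B_i|.$$

Consequently $L(I)\le(A_*+1)(5+48m\mu)|I|$. Taking this coefficient as $F(A')$, we reach a contradiction. ■

**Proof of Theorem 5.1.** Put $A_m=\Lambda'$, $A_{i-1}=F(A_i)$ and $A=A_0$. Choose $\delta\le\beta/2$ so small that $\omega$ meets all the requirements above.

Suppose that some subchain satisfies $L(I_0)>A|I_0|$, and take $I_0$ minimal under inclusion. Removing its last step shows that it is tame. For $i=1,\dots,m$, apply Lemma 5.5 to $I_{i-1}$, $\Phi_{i-1}$ and $A'=A_i$, and call the result $I_i,c_i,z_i$.

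At each stage the pairs obtained form a frame. Condition (F1) is in Lemma 5.4, and (F3) is in Lemma 5.5. Condition (F2) holds because $c_{i-1},c_i,z_i\in I_{i-1}$ and $|I_{i-1}|\le\beta_1r_{i-1}/m$. Also $I_i\subset Y_i$, so $\Phi_i$ has the Lipschitz bound needed at the next stage.

All the $z_i$ come after $I_m$. Lemma 5.2 therefore gives $L(I_m)\le\Lambda'|I_m|$, contrary to the choice of $I_m$.

Thus $L(I)\le A|I|$ for every subchain, and the whole chain is tame. Lemmas 5.1, 5.3 and 5.4 give the theorem with $\Lambda=12A\max\{\mu,1/\varepsilon\}/\beta$. ■

## 6 Convergence analysis

We return to $\mathbf M$. In Lemma 6.1 and Theorems 6.1–6.3, $f$ is convex, possibly nonsmooth, and $\{x_k\}$ is a $\beta$-descent sequence. The constants $\delta$ and $\Lambda$ are those of Theorem 5.1.

**Lemma 6.1.** *Suppose that $x_i,\dots,x_j\in B(c,R)$ and $\sec\ge-\delta/(27R^2)$ on $B(c,9R)$. Then $L=\sum_{i\le k<j}d(x_k,x_{k+1})$ satisfies*

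$$L\le\Lambda\max_{i\le k\le j}d(x_k,K_j),\qquad L\le\Lambda\,d(x_i,y)\quad\text{for all }y\in K_j\cap B(c,R).$$

**Proof.** Take $X=B(c,3R)$, $D=d$, $q=d^2$, $E_x=T_x\mathbf M$ and the sets $K_k\cap X$. Condition (a) is trivial, (b) is Lemma 2.1, and (c) is Lemma 3.1. The chord points are the points of the chosen minimal geodesics. They lie in $X$ and satisfy (d), because a proper initial segment of a minimal geodesic is the only minimal geodesic between its ends.

Points outside $X$ are farther from $x_k$ than $x_j$ is, so $d(x_k,K_j\cap X)=d(x_k,K_j)$. Theorem 5.1 now gives the first inequality.

For the second, append $y$ to the chain, with final set $\{y\}$. Take for $\nu_j$ the direction of $v_{x_j}y$, or $0$ if $y=x_j$. Conditions (a)–(d) remain valid. ■

We begin with a result that needs no curvature assumption.

**Theorem 6.1.** *If $\{x_k\}$ has an accumulation point, then it has finite length.*

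**Proof.** An accumulation point $y$ belongs to every $K_k$. Choose $R$ so small that $\sec\ge-\delta/(27R^2)$ on $B(y,9R)$. Then choose $i$ with $(\Lambda+1)d(x_i,y)\le\beta R/2$.

If $x_i,\dots,x_j\in B(y,R)$, then $d(x_j,y)\le\beta R/2$ by Lemma 6.1, and $x_{j+1}\in B(y,R)$ by (3). So the tail stays in this ball, and its length is at most $\Lambda\,d(x_i,y)$. ■

The next two theorems are our main results.

**Theorem 6.2.** *Let $\mathbf M$ have nonnegative curvature, and let $y$ satisfy $f(y)\le\inf_kf(x_k)$. Then*

$$\sum_{k=0}^\infty d(x_k,x_{k+1})\le\Lambda(n,\beta)\,d(x_0,y).$$

**Proof.** Lemma 6.1 applies to every initial part of the sequence, with $R$ as large as needed. ■

**Theorem 6.3.** *Let $\mathbf M$ satisfy $(C_a)$ with $a=1/(n-1)$, and suppose that some $y$ satisfies $f(y)\le\inf_kf(x_k)$. Then $\{x_k\}$ has finite length.*

**Proof.** Put $r=d(y,\cdot)$. By Theorem 6.1, it suffices to exclude $r(x_k)\to\infty$, so suppose that this occurs.

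Put $Q=2/\beta$ and $R_l=(4Q)^l$, and consider only large $l$. Let $k_l$ be the first index with $r(x_{k_l})\ge R_l$. By (3), $r(x_{k_l})\le QR_l$. Let $j_l$ be the first later index with $d(x_{k_l},x_{j_l})>R_l/20$. Then

$$R_l/2\le r(x_k)\le2QR_l\qquad(k_l\le k<j_l),$$

and so $j_l\le k_{l+1}$.

On $B(x_{k_l},9R_l/20)$ we have $r\ge R_l/2$, and hence $\sec\ge-o(R_l^{-2})$. Apply Lemma 6.1 up to the index $j_l-1$, and (3) to the last step. This gives

$$R_l/20\le(\Lambda+1/\beta)\max_{k_l\le k<j_l}d(x_k,K_{j_l}).$$

Let $p_l$ be a point attaining the maximum. Let $\gamma_l$ be a unit speed minimal geodesic from $y$ to $p_l$, and put $\xi_l=\gamma_l'(0)$.

For $l'>l$, both ends of $\gamma_{l'}$ lie in $K_{j_l}$, so the whole segment does. Its length is at least $T=r(p_l)$. Lemma 2.2 gives

$$\frac{R_l}{20(\Lambda+1/\beta)}\le d(\gamma_l(T),\gamma_{l'}(T))\le C'R_l\,l^a\,|\xi_l-\xi_{l'}|,$$

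with $C'$ independent of $l$ and $l'$.

Thus $|\xi_l-\xi_{l'}|\ge c\,l^{-a}$ for all $l'>l$, with a fixed $c>0$. The open caps of chordal radius $c\,l^{-a}/2$ about the $\xi_l$ are therefore disjoint in the unit sphere of $T_y\mathbf M$. Comparing volumes gives $\sum_l l^{-a(n-1)}<\infty$. This is false, since $a(n-1)=1$. ■

**Corollary 6.1.** *Let $\mathbf M$ satisfy $(C_{1/(n-1)})$, let $f$ be convex and $C^1$, and let $\{x_k\}$ be generated by Algorithm A′ or B′.*

*i) We have $f(x_k)\to\inf f$. If $f$ has a minimum point, then $\{x_k\}$ has finite length and converges to a minimum point.*

*ii) Suppose that $\mathbf M$ has nonnegative curvature and $y$ is a minimum point. Then the length is at most $\Lambda(n,\beta)\,d(x_0,y)$, with $\beta$ as in (5). For Algorithm A′, moreover,*

$$f(x_k)-f(y)\le\frac{(\Lambda+1)^2d^2(x_0,y)}{\alpha\beta\delta_1\,k}\qquad(k\ge1).$$

**Proof.** If $f$ has a minimum point, or if $\lim f(x_k)>\inf f$, then Theorem 6.3 applies and $x_k\to x^*$. To prove i), it suffices to show that $g=\operatorname{grad}f(x^*)$ vanishes.

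Suppose that $g\ne0$. Then $t_k|p_k|\to0$ by (5), and $t_k\to0$ by (4). This is impossible for A′. For B′ it means that the step $2t_k$ was rejected for all large $k$. Pass to a subsequence along which $p_k/|p_k|\to u$. The mean value theorem on the rejected segments, whose lengths tend to zero, gives $\langle g,u\rangle\ge\delta_2\langle g,u\rangle$. This contradicts $\langle g,u\rangle\le-\alpha|g|$.

The length bound in ii) is Theorem 6.2. Together with convexity, it shows that $\Delta_k=f(x_k)-f(y)$ is at most $(\Lambda+1)d(x_0,y)|g_k|$. For A′, (4) and (5) give $\Delta_k-\Delta_{k+1}\ge\alpha\beta\delta_1|g_k|^2$. Hence, while $\Delta_{k+1}>0$,

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\alpha\beta\delta_1}{(\Lambda+1)^2d^2(x_0,y)}.$$

Summing over $k$ finishes the proof. ■

We now show that some restriction on negative curvature is necessary. The integral condition below is the one in Milnor's criterion for conformal hyperbolicity [17]. Shaping the level sets of a convex function by making its values decrease very rapidly is a familiar device; compare [8].

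**Theorem 6.4.** *Let $\mathbf M$ be the plane with a smooth metric $dr^2+w(r)^2d\varphi^2$ of bounded nonpositive curvature, and assume $\int_1^\infty dr/w<\infty$. For every $\eta>0$ there is a smooth convex $f$, with a minimum point and a $1$-Lipschitz gradient, having the following property. For every $t\in(0,1]$, some sequence with*

$$x_{k+1}=\exp_{x_k}(tp_k),\qquad|p_k|=|g_k|\ne0,\qquad\angle(p_k,-g_k)\le\eta,$$

*where $g_k=\operatorname{grad}f(x_k)$, tends to infinity.*

**Proof.** Let $-\kappa\le\sec\le0$ and $\epsilon=\min\{\eta,1\}/6$.

For $u\in[-1,0]$, let $h_u$ be the signed distance to the geodesic through the pole at angle $u$, taken positive where $u-\pi<\varphi<u$. As $\mathbf M$ is a Hadamard surface, $h_u(x)$ is smooth in $(u,x)$. Where $h_u>0$, the Riccati equation gives $0\le H^{h_u}\le\sqrt\kappa$.

Choose a smooth convex function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $0<\chi'\le1/(1+\sqrt\kappa)$ and $\chi''\le1$ on $(0,\infty)$. Since $\operatorname{grad}h_u$ lies in the kernel of $H^{h_u}$, we have $0\le H^{\chi\circ h_u}\le1$. So for any nonincreasing $\psi:[-1,0)\to(0,1]$, the function

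$$f=\int_{-1}^0\psi(u)\,\chi(h_u)\,du$$

is smooth and satisfies $0\le H^f\le1$. It attains its minimum $0$ at the pole.

Consider the curve $\varphi=-\epsilon^{-1}\int_r^\infty ds/w(s)$, parametrized as $c(\varphi)$, $\varphi\in[-1,0)$. It tends to infinity as $\varphi\to0$. Its tangent makes an angle at most $\epsilon$ with $e=\partial_\varphi/w$.

At $c(\varphi)$ we have $h_u>0$ exactly when $u>\varphi$, and $\operatorname{grad}h_\varphi=-e$. By uniform continuity on compact arcs, we can choose continuous functions $0<b(\varphi)<-\varphi$ and $0<s(\varphi)\le1$ with two properties:

- At $c(\varphi)$, $|\operatorname{grad}h_u+e|\le\epsilon$ for $\varphi\le u\le\varphi+b(\varphi)$.
- For $0<s\le s(\varphi)$, the geodesic from $c(\varphi)$ to the first later point of $c$ at distance $s$ starts at an angle at most $\epsilon$ with $c'(\varphi)$.

Define the positive continuous functions

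$$I(\varphi)=\int_\varphi^{\varphi+b(\varphi)/2}\chi'\big(h_u(c(\varphi))\big)\,du,\qquad G(\varphi)=\max_{[-1,\varphi]}\frac2b\log\frac1{\epsilon I},$$

and take

$$\psi(\varphi)=\Big(\min_{[-1,\varphi]}s\Big)\exp\Big(-\int_{-1}^\varphi G\Big).$$

Then $\psi\le s$. Writing $b=b(\varphi)$, we also have $\psi(\varphi+b)\le\epsilon I(\varphi)\,\psi(\varphi+b/2)$.

At $c(\varphi)$, put $Z=\int_\varphi^{\varphi+b}\psi\,\chi'(h_u)\,du$, so that $Z\ge I(\varphi)\psi(\varphi+b/2)>0$. Splitting the integral for $\operatorname{grad}f$ at $\varphi+b$ gives

$$|\operatorname{grad}f+Ze|\le\epsilon Z+\psi(\varphi+b)\le2\epsilon Z.$$

Hence $\angle(-\operatorname{grad}f,e)\le\arcsin2\epsilon$. Also $0<|\operatorname{grad}f|\le\psi(\varphi)\le s(\varphi)$.

Let $x_0=c(-1)$, and let $x_{k+1}$ be the first point of $c$ after $x_k$ at distance $t|g_k|$ from it. Put $p_k=v_{x_k}x_{k+1}/t$. Then $|p_k|=|g_k|$ and $\angle(p_k,-g_k)\le2\epsilon+\arcsin2\epsilon\le\eta$.

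The parameters of the $x_k$ increase. If their limit were negative, the sequence would converge to a point of $c$ while its steps tended to a positive number. So their limit is $0$, and $x_k$ tends to infinity. ■

For small $\eta$, these sequences are runs of Algorithm A′ with relative error at most $\eta$. They satisfy (1) with $\beta=\cos\eta-t/2$, which can be arbitrarily close to $1$.

The choice $w=\sinh r$ gives the hyperbolic plane. Given $a>1$, take $1<a'<a$ and a smooth convex $w$ equal to $r$ near $0$ and to $r(\log r)^{a'}$ for large $r$. Then $\int_1^\infty dr/w<\infty$ and

$$\sec=-\frac{w''}w=-\frac{a'+o(1)}{r^2\log r},$$

so $(C_a)$ holds. Products with flat tori give examples in every dimension $n\ge2$. Thus Theorem 6.3 and the convergence of the iterates in Corollary 6.1 fail under $(C_a)$ for every $a>1$.

## 7 Conclusions

Under the geometric hypothesis of [1], a strong descent sequence of a convex function with a minimum point has length at most $\Lambda(n,\beta)$ times its initial distance to that point. Finite length persists under the curvature condition $(C_{1/(n-1)})$, whose constant is optimal for surfaces.

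Two quantitative questions remain open. For $n\ge3$, we have only located the critical constant in $[1/(n-1),1]$. Also, the value of $\Lambda(n,\beta)$ produced by the induction is very large, and we do not know its true order of growth.

## References

[1] J.X. da Cruz Neto, L.L. de Lima and P.R. Oliveira (1998), *Geodesic algorithms in Riemannian geometry*, Balkan J. Geom. Appl. 3(2), 89–100.

[2] D.G. Luenberger (1972), *The gradient projection method along geodesics*, Management Sci. 18, 620–631.

[3] O.P. Ferreira, M.S. Louzeiro and L.F. Prudente (2018), *Gradient method for optimization on Riemannian manifolds with lower bounded curvature*, arXiv:1806.02694.

[4] C. Li, X. Wang, J. Wang and J.-C. Yao (2019), *Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass*, arXiv:1910.02280.

[5] D. Martínez-Rubio, C. Roux and S. Pokutta (2024), *Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point*, arXiv:2403.10429.

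[6] P.-A. Absil, R. Mahony and B. Andrews (2005), *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16, 531–547.

[7] G.C. Bento, J.X. da Cruz Neto and P.R. Oliveira (2011), *Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds*, arXiv:1103.4828.

[8] J. Bolte, A. Daniilidis, O. Ley and L. Mazet (2010), *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. 362, 3319–3363.

[9] A. Böhm and A. Daniilidis (2022), *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, J. Convex Anal. 29, 119–128.

[10] C. Gupta, S. Balakrishnan and A. Ramdas (2019), *Path length bounds for gradient descent and flow*, arXiv:1908.01089.

[11] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant (2015), *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. 25, 1211–1239.

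[12] A. Daniilidis, R. Deville, E. Durand-Cartagena and L. Rifford (2018), *Self-contracted curves in Riemannian manifolds*, J. Math. Anal. Appl. 457, 1333–1352.

[13] V. Zolotov (2018), *Sets with small angles in self-contracted curves*, arXiv:1804.00234.

[14] N. Lebedeva, S. Ohta and V. Zolotov (2019), *Self-contracted curves in spaces with weak lower curvature bound*, arXiv:1902.01594.

[15] E. Stepanov and Y. Teplitskaya (2017), *Self-contracted curves have finite length*, J. London Math. Soc. 96, 455–481.

[16] Yu. Burago, M. Gromov and G. Perelman (1992), *A.D. Alexandrov spaces with curvature bounded below*, Russian Math. Surveys 47(2), 1–58.

[17] J. Milnor (1977), *On deciding whether a surface is parabolic or hyperbolic*, Amer. Math. Monthly 84, 43–46.

[18] R.E. Greene and H. Wu (1979), *Function Theory on Manifolds Which Possess a Pole*, Lecture Notes in Math. 699, Springer.

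[19] P. Petersen (2016), *Riemannian Geometry*, 3rd ed., Springer.

[20] C. Udrişte (1994), *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer.

[21] A.B.J. Novikoff (1962), *On convergence proofs on perceptrons*, Proc. Sympos. Math. Theory of Automata 12, 615–622.

[22] U. Abresch (1985), *Lower curvature bounds, Toponogov's theorem, and bounded topology*, Ann. Sci. École Norm. Sup. 18, 651–670.
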